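# Entrainment or Chaos in Voltage Control: An Exact Worst-Case Threshold for Safe Gradient Flow with Monotone Policies on Linearized Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned monotone policies can be combined with a safe gradient flow to regulate voltage within reactive power limits, but the guarantees for this design assume a constant load. This paper determines when the closed loop forgets its initial state under time-varying loads. We consider continuous-time control of linearized radial feeders, with policies that depend only on the local voltage. For barrier gain $\alpha$, control cost coefficient $c$ and policy slope at most $L$, we prove that any two trajectories approach each other at rate
$$\lambda^*=\frac{\alpha+c}{2}-\frac{|\alpha-c|\,(2+L)}{4\sqrt{1+L}}$$
on every feeder, whenever this number is positive. That happens exactly when $L<4\sqrt{\alpha c}/(\sqrt\alpha-\sqrt c)^2$. Conversely, suppose that a continuously differentiable policy attains slope $L$ on both sides of its deadband, at voltages where the safety filter is inactive for zero injection. Then no better rate holds on all radial feeders. Above the threshold, a single inverter running this policy creates a topological horseshoe on some feeder under some periodic load, although the loop is globally asymptotically stable under every constant load.

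## I. INTRODUCTION

Keeping voltages in a safe range is a basic task of distribution system operation. Solar generation, vehicle charging and data centers now move the net load so quickly that inverter controllers may never reach an equilibrium. In this regime one wants the response to be determined by the load, independently of the initial state. In particular, a periodic load should produce a single periodic response, a property known as entrainment.

Feng, Cui, Cortés and Shi [1] proposed the TASRL controller, which adds a monotone learned policy [2] to the negative gradient of a steady-state cost and passes the sum through the filter of the safe gradient flow [3]. For a constant load, they prove convergence to the optimum if the policy satisfies a gain bound and the barrier gain $\alpha$ is sufficiently large. Time-varying loads are left for future work. Bounds under such loads are known for projected gradient control [4], adaptive linear control [5], and droop control with deadband and saturation under a small-gain condition [6]. None of these covers the combined controller.

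The closest contraction results concern firing-rate neural networks. Without its policy, the TASRL loop is such a network with symmetric weights, and its contraction follows from Centorrino et al. [7]. Gokhale et al. [8] give matrix inequalities for general weights. A policy nests a second nonlinearity inside the filter and takes the loop out of this class. It is also known that stability under constant inputs does not in general exclude subharmonic or chaotic responses to periodic inputs [9], [10]. This leads to the question:

> *How steep can the learned policy be before the controller stops forgetting its initial state?*

The key idea is to view the difference of two trajectories as charge on a tree of capacitors. An inverter whose policy is too steep can supply energy to this circuit. The safety filters of the other inverters act as switches, which form an almost lossless charge pump and sustain the growth. For the linearized model and voltage-dependent policies, the contributions are as follows.

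- We prove a contraction rate that is computed from local parameters and holds on every feeder (Theorem 1).
- We prove that this rate is exact over radial feeders, provided the filter does not hide the policy's largest slope. Thus no other Lyapunov function, and no use of the tree structure, can improve it uniformly. When the rate is negative, some feeder and periodic load produce chaos (Theorem 2).
- We show that large $\alpha$ is not needed under constant loads (Proposition 1) and is harmful in the worst case under varying loads (Section V).

Section II presents the model, and Section III formulates the problem. Section IV states and proves the main results. Section V discusses their consequences for design, and Section VI concludes.

## II. MODEL & PRELIMINARIES

### A. Branch Flow Model

A *feeder* is a tree on buses $0,1,\dots,n$ in which the substation $0$ has bus $1$ as its only neighbor. Each line has a positive *weight*, equal to twice its reactance. The linearized branch flow model is
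$$v=Xq+v^{env}(t),$$
where $v$ collects the squared voltage magnitudes and $q$ the reactive injections. The entry $X_{ij}$ is the total weight shared by the paths from $0$ to $i$ and to $j$. The matrix $X$ is positive definite and has positive entries.

A *load* is a bounded measurable function $v^{env}$. Every such function is produced by suitable active injections, because the resistance matrix is invertible. As in [1], each bus $1,\dots,n$ has an inverter.

### B. Voltage Control Problem

Let $\underline q_i<0<\bar q_i$ and $\underline v<v^{nom}<\bar v$. The steady-state problem of [1] is to minimize
$$F(q)=\tfrac12\textstyle\sum_ic_iq_i^2+\tfrac12q^\top Xq+q^\top(v^{env}-v^{nom}\mathbf 1)$$
over $\mathcal S_q=\{q:\underline q\le q\le\bar q\}$, where $c_i>0$.

**Definition 1 (Transient policy).** An *$L$-policy* is a nonincreasing, $L$-Lipschitz function $\pi:\mathbb R\to\mathbb R$ that vanishes on $[\underline v,\bar v]$. A *policy* is an $L$-policy for some $L$.

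Write $\phi_i(v_i)=\pi_i(v_i)-(v_i-v^{nom})$ and $d_i=\alpha-c_i$, where $\alpha>0$. Let $[\cdot]_a^b$ denote projection onto $[a,b]$. The TASRL controller is
$$\dot q_i=\big[\phi_i(v_i)-c_iq_i\big]_{\alpha(\underline q_i-q_i)}^{\alpha(\bar q_i-q_i)}
=-\alpha q_i+\big[d_iq_i+\phi_i(v_i)\big]_{\alpha\underline q_i}^{\alpha\bar q_i}.\tag{1}$$
It is globally Lipschitz and leaves $\mathcal S_q$ invariant.

In [1] the policy also obeys an amplitude bound, which the neural network enforces through a factor depending on $q_i$. We treat policies of $v_i$ alone. Our positive results need no amplitude bound, and our negative results allow arbitrarily small amplitudes.

## III. FROM CONSTANT TO TIME-VARYING LOADS

Constant loads place no restriction on the design. The following proof adapts the reverse-engineering argument of Farivar, Chen and Low [11].

**Proposition 1.** *For any constant load, any $\alpha>0$ and any policies, (1) has an equilibrium that is globally asymptotically stable on $\mathcal S_q$. If the minimizer of $F$ has all its voltages in $[\underline v,\bar v]$, it is that equilibrium.*

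*Proof.* Each $\phi_i$ is a decreasing bijection of $\mathbb R$, so
$$W(q)=\tfrac12q^\top Xq+q^\top v^{env}-\sum_i\int_0^{q_i}\phi_i^{-1}(c_is)\,ds$$
is strictly convex. Its derivative $\partial_iW=v_i-\phi_i^{-1}(c_iq_i)$ has the sign opposite to that of $\phi_i(v_i)-c_iq_i$. The first projection interval in (1) contains $0$. Hence $\dot W\le0$, with equality only if $\dot q=0$.

The equation $\dot q=0$ is the optimality condition for $W$ on $\mathcal S_q$, so $W$ is a strict Lyapunov function for its minimizer. Where all policies vanish, $\phi_i(v_i)-c_iq_i=-\partial_iF$, which gives the last claim. ∎

For varying loads we study the following property.

**Definition 2 (Forgetting rate).** The loop (1) on a given feeder *has rate* $\lambda\in\mathbb R$ if there is a constant $K$ such that
$$\|q(t)-\tilde q(t)\|\le Ke^{-\lambda t}\|q(0)-\tilde q(0)\|,\qquad t\ge0,$$
for every load and any two trajectories in $\mathcal S_q$ driven by that load.

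Suppose that $\pi_i$ is an $L_i$-policy, and put $z=q-\tilde q$ and $w=Xz$. Taking difference quotients of the projection and of $-\phi_i$ in (1) gives
$$\dot z_i=-\alpha z_i+\theta_i(t)\big(d_iz_i-g_i(t)w_i\big),\qquad\theta_i\in[0,1],\quad g_i\in[1,1+L_i].\tag{2}$$

## IV. ENTRAINMENT GUARANTEES AND THEIR SHARPNESS

Define
$$\lambda^*(\alpha,c,L)=\frac{\alpha+c}2-\frac{|\alpha-c|}4\Big(\sqrt{1+L}+\frac1{\sqrt{1+L}}\Big),\qquad
L^*(\alpha,c)=\frac{4\sqrt{\alpha c}}{(\sqrt\alpha-\sqrt c)^2},$$
with $L^*=\infty$ if $\alpha=c$. Then $\lambda^*\le\min\{\alpha,c\}$, and $\lambda^*$ has the sign of $L^*-L$.

**Theorem 1 (Contraction on every feeder).** *Let each $\pi_i$ be an $L_i$-policy. Put $\lambda=\min_i\lambda^*(\alpha,c_i,L_i)$, $\beta_i=|d_i|/\sqrt{1+L_i}$ and $P=X+\operatorname{diag}(\beta_i)$. On every feeder and for every load,*
$$\|q(t)-\tilde q(t)\|_P\le e^{-\lambda t}\|q(0)-\tilde q(0)\|_P,\qquad\text{where }\|z\|_P^2=z^\top Pz.$$
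*If $L_i<L^*(\alpha,c_i)$ for all $i$, then every $T$-periodic load has a $T$-periodic response that attracts all trajectories exponentially.*

A converse must exclude slopes that the filter hides.

**Definition 3 (Exposed slope).** A $C^1$ policy $\pi$ *exposes* the slope $L>0$ if there are $v^-<\underline v$ and $v^+>\bar v$ with
$$\pi'(v^\pm)=-L,\qquad\alpha\underline q<\phi(v^\pm)<\alpha\bar q.$$

The inequalities say that the filter is inactive at $v^\pm$ when the injection is zero. If $\alpha\bar q>v^{nom}-\underline v$ and $\alpha|\underline q|>\bar v-v^{nom}$, then every $L>0$ is exposed by some $L$-policy, whose amplitude can be arbitrarily small.

**Theorem 2 (Sharpness and chaos).** *Let all inverters have the same $c\ne\alpha$ and the same limits $\underline q,\bar q$. Let bus $1$ run a policy $\pi$ that exposes the slope $L$. Let all other buses run one fixed $C^1$ policy $\pi_0$, for example $0$ or $\pi$.*

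1. *For every $\lambda>\lambda^*(\alpha,c,L)$, there is a feeder on which (1) does not have rate $\lambda$.*
2. *If $L>L^*(\alpha,c)$, there are a feeder, a piecewise constant $T$-periodic load and disjoint compact sets $D_+,D_-\subset\mathcal S_q$ with the following property. For every sign sequence $(s_k)_{k\ge0}$, some trajectory satisfies $q(kT)\in D_{s_k}$ for all $k$. If the sequence has period $j$, the trajectory can be chosen $jT$-periodic.*
3. *On the feeder of part 2, the period map of another periodic load sends two disjoint compact sets with nonempty interior into each other.*

Part 2 is a topological horseshoe, and it gives subharmonics of every order. Part 3 shows that entrainment can fail for open sets of initial states.

### A. Proof of Theorem 1

Since $\lambda\le\alpha$ and $z^\top w\ge0$,
$$\tfrac12\tfrac{d}{dt}\|z\|_P^2+\lambda\|z\|_P^2=\sum_i(w_i+\beta_iz_i)(\dot z_i+\lambda z_i)
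\le\sum_i\big[w_i(\dot z_i+\alpha z_i)+\beta_iz_i(\dot z_i+\lambda z_i)\big].$$
By (2), each summand on the right is affine in $\theta_i$. Drop the index $i$. At $\theta=0$ the summand is $-\beta(\alpha-\lambda)z^2\le0$. At $\theta=1$ it is
$$-gw^2+(d-\beta g)zw-\beta(c-\lambda)z^2.$$
The maximum of this expression over $w$ is
$$\beta\Big[\lambda-\frac{\alpha+c}2+\frac{|d|}4\Big(\frac g{\sqrt{1+L}}+\frac{\sqrt{1+L}}g\Big)\Big]z^2,$$
which is nonpositive for $1\le g\le1+L$. This proves the estimate. Entrainment follows by applying Banach's fixed point theorem to the period map on $\mathcal S_q$. ∎

### B. Worst-case feeder design

For the rest of this section the assumptions of Theorem 2 hold. Put $d=\alpha-c$ and $G=1+L$. We use (2) only with $g_1\in[1,G]$ and $g_i=1$ for $i\ne1$. In the variable $y=e^{\alpha t}z$ it reads
$$\dot y_i=\theta_i(dy_i-g_iw_i),\qquad w=Xy.\tag{3}$$

**Lemma 1.** *For every $\nu<\alpha-\lambda^*$, there are a feeder, a time $T>0$ and piecewise continuous coefficients as above such that (3) has a nonzero solution with $y(T)=\Lambda y(0)$ and $\Lambda>e^{\nu T}$.*

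Call $y_i$ a *charge* and $w_i$ a *potential*. The potential of a bus equals that of its parent plus the line weight times the total charge in its subtree. The construction borrows the circuit idea of charging a capacitor in small steps from a bank of reservoirs [12].

*Proof.* **Step 1: Switches.** A *switch* at bus $j$ is an extra charge $Y(t)$ placed at $j$, continuous and piecewise affine on $[0,T]$, such that for some $\delta>0$
$$w_j\operatorname{sgn}\dot Y\le-\delta\quad\text{whenever }\dot Y\ne0.\tag{4}$$
Thus a switch adds charge only at negative potential and removes it only at positive potential.

Any switch can be replaced by inverters. Attach $N$ leaves to $j$ by lines of weight $1$, and give each the charge $Y/N$. The potentials of all existing buses are unchanged. Each leaf satisfies (3) with $\theta=0$ when $\dot Y=0$, and otherwise with
$$\theta=\frac{\dot Y}{(d-1)Y-Nw_j}.$$
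By (4), this lies in $[0,1]$ for large $N$. We may therefore use switches freely.

**Step 2: Three potential levels.** Let $\rho=\operatorname{sgn}(d)\sqrt G$. When $dy_1=1$ and $\theta_1=1$, inverter $1$ has current $\dot y_1=1-g_1w_1$. We use two operating points, with the following potentials and currents:
$$\begin{aligned}
g_1&=1:& w^{\rm I}&=\tfrac12(1-1/\rho),& J^{\rm I}&=\tfrac12(1+1/\rho),\\
g_1&=G:& w^{\rm II}&=-w^{\rm I}/\rho,& J^{\rm II}&=\rho J^{\rm I}.
\end{aligned}$$
Spending equal time at each would give the desired growth rate, because
$$\tfrac12d\,(J^{\rm I}+J^{\rm II})=\tfrac14d\,(2+\rho+1/\rho)=\alpha-\lambda^*.\tag{5}$$

Sort $0,w^{\rm I},w^{\rm II}$ as $u_-<u_0<u_+$. Bus $1$ will gain charge at the levels $u_\pm$ and lose it at $u_0$, through these devices:

| | gain at $u_-$ | loss at $u_0$ | gain at $u_+$ |
|---|---|---|---|
| $d>0$ | inverter, point II | switch | inverter, point I |
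| $d<0$ | switch | inverter, point II | inverter, point I |

Take a large prime $m$. Put $\eta=(u_+-u_-)/m$ and $\ell=\lfloor(u_+-u_0)/\eta\rfloor$. Define rounded levels by
$$\hat u_+=\hat u_0+(\ell+3)\eta,\qquad\hat u_-=\hat u_+-m\eta,$$
and by requiring that the level assigned to the switch be $\operatorname{sgn}(d)\eta$. Each level moves by $O(1/m)$. For large $m$ we therefore have $2\le\ell\le m-4$, $\hat u_0\ge\eta$ and $\hat u_+<1$, and the inverter currents keep their signs.

For $k\equiv j\ell\pmod m$ with $1\le j\le m-1$, set $\omega_k=1-j/m^3$. Set $\omega_0=0$ and read indices modulo $m$. Then, for $1\le k\le m-1$,
$$\omega_k>\omega_{k+\ell},\qquad k-\tfrac1{2m}\le\omega_1+\dots+\omega_k\le k.\tag{6}$$

**Step 3: The feeder and the cycle.** Fix $m$ and let $\kappa>0$ be small. Constants in $O(\kappa)$ and $O(\kappa^2)$ may depend on $m$.

Join the substation to bus $1$ with weight $\kappa^{-2}$, and join bus $1$ to a bus $B_0$ with weight $\eta/\kappa$. Join $B_0$ to buses $B_1,\dots,B_{m-1}$ with weights $x_k$ to be chosen. Put a switch at bus $1$ and at each $B_k$. The inverters at the $B_k$ keep $\theta=0$ and zero charge.

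Let $Q_k$ be the charge at $B_k$, and let $S=\sum_{k=0}^{m-1}Q_k$. Define $\sigma$ by $(\eta/\kappa)S=-\hat u_0-\eta\sigma$. Then $w_1$ is $\kappa^{-2}$ times the total charge and, with $x_0=0$,
$$w_{B_k}=w_1-\hat u_0-\eta\sigma+x_kQ_k.\tag{7}$$

A *transfer* removes charge at one bus and adds it at another at the same constant speed, so it leaves $w_1$ unchanged. At bus $1$ it uses the device given in the table. The cycle starts from $w_1=\hat u_-$ and $\sigma=2$, and has six stages.

- (a) For $k=1,\dots,\ell-1$, transfer $\kappa\omega_k$ from $B_{k-\ell+m}$ to bus $1$.
- (b) Inverter $1$ adds $\kappa^2(\hat u_+-\hat u_-)$, which raises $w_1$ to $\hat u_+$.
- (c) For $k=\ell,\dots,m-1$, transfer $\kappa\omega_k$ from $B_{k-\ell}$ to bus $1$.
- (d) The switch at bus $1$ removes $\kappa^2(\hat u_+-\hat u_0)$, which lowers $w_1$ to $\hat u_0$.
- (e) For $k=m-1,\dots,1$, transfer $\kappa\omega_k$ from bus $1$ to $B_k$.
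- (f) The switch at $B_{m-1}$ removes $\kappa^2(\hat u_0-\Lambda\hat u_-)$, which lowers $w_1$ to $\Lambda\hat u_-$.

Here $\Lambda=1+\gamma\kappa$, where $\kappa\gamma/d$ is the net charge that inverter $1$ gains in the listed transfers. The number $\gamma$ does not depend on $\kappa$.

We check that $\gamma>0$. Multiplied by $\eta/\kappa$, the signed gains of bus $1$ at the low, middle and high levels tend, as $m\to\infty$, to
$$u_+-u_0,\qquad-(u_+-u_-),\qquad u_0-u_-.$$
Their sum with weights $u_-,u_0,u_+$ is zero, and the switch level is $0$. So the limiting gains $A^{\rm I}>0$ and $A^{\rm II}$ at the two operating points satisfy $A^{\rm I}w^{\rm I}+A^{\rm II}w^{\rm II}=0$. Hence
$$A^{\rm II}=\rho A^{\rm I},\qquad\eta\gamma\to d(1+\rho)A^{\rm I}>0.\tag{8}$$

**Step 4: Closing the cycle.** Alter the last transfer of (e) by $O(\kappa^2)$, keeping $\Lambda$ fixed, so that the net change of $S$ over the cycle is $-(\Lambda-1)\kappa(\hat u_0/\eta+2)$. The net change of the total charge is $(\Lambda-1)\kappa^2\hat u_-$.

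Now define the initial charge of each device to be its net change divided by $\Lambda-1$. The cycle then multiplies every charge by exactly $\Lambda$, and it does start from $w_1=\hat u_-$ and $\sigma=2$. Throughout the cycle,
$$dy_1=1+O(\kappa),\qquad Q_k=\frac{\omega_k-\omega_{k+\ell}}\gamma+O(\kappa)\quad(1\le k\le m-1).$$
By (6), the weights $x_k=k\eta/Q_k(0)$ are positive for small $\kappa$. With this choice, $x_kQ_k=k\eta+O(\kappa)$ throughout the cycle.

**Step 5: Admissibility.** By (6), during any transfer with index $k$ we have $k+1-\frac1{2m}\le\sigma\le k+2$, up to $O(\kappa)$. In stage (f) we have $\sigma=2+O(\kappa)$. Equation (7) gives the following bounds, again up to $O(\kappa)$.

- In (a) and (c), the bus that loses charge has potential $\eta(k+3-\sigma)\ge\eta$.
- In (e), the bus that gains charge has potential $\eta(k-\sigma)\le-\eta(1-\frac1{2m})$.
- In (f), the bus $B_{m-1}$ has potential at least $\ell\eta$.

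The switch at bus $1$ removes charge only at potentials at least $\eta$, and adds it only at potential $-\eta$. So (4) holds with $\delta=\eta/2$ for small $\kappa$.

Run each transfer that involves inverter $1$ with $\dot y_1=(1-1/m)(1-g_1w_1)$. Run (b) with $g_1=1$ and $\dot y_1=(1-\hat u_+)/2$. Since $dy_1=1+O(\kappa)$, these currents satisfy (3) with $\theta_1\in[0,1]$ for small $\kappa$. Give each remaining move the duration $\kappa^2$.

**Step 6: The growth rate.** The cycle lasts $T=\kappa\tau+O(\kappa^2)$, where $\kappa\tau$ is the time taken by the inverter's listed transfers. So $(\ln\Lambda)/T\to\gamma/\tau$ as $\kappa\to0$. By (8), as $m\to\infty$,
$$\eta\tau\to\frac{A^{\rm I}}{J^{\rm I}}+\frac{A^{\rm II}}{J^{\rm II}}=\frac{2A^{\rm I}}{J^{\rm I}},\qquad\frac\gamma\tau\to\tfrac12d(1+\rho)J^{\rm I}.$$
The last limit is $\alpha-\lambda^*$ by (5). Choose $m$ large, then $\kappa$ small, then $N$ large. ∎

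### C. Worst-case load design

The coefficients in (2) are not free inputs, so we must show that a load can produce them. Let $\phi_0$ correspond to $\pi_0$, and let $v^\circ$ solve $\phi_0(v^\circ)=\alpha\bar q$. Put $g_0=-\phi_0'(v^\circ)$ and $\theta_0=-\underline q/(\bar q-\underline q)$.

Call a vector field *available* if each component has one of the forms
$$-\alpha z_i+\theta_i(dz_i-g_iw_i)+b_i,\tag{9}$$
$$-\alpha z_i+\theta_0\min\{0,\,dz_i-g_0w_i\}\qquad(i\ne1).\tag{10}$$
Here $w=Xz$, and the constants satisfy $\theta_i\in[0,1]$, $b_i\in\mathbb R$, $g_1\in[1,G]$ and $g_i=1$ for $i\ne1$.

**Lemma 2.** *Let $\Psi$ be a finite composition of forward flows of available fields, with total duration $T$. For every compact set $D$ and every $\delta>0$, there are $\varepsilon>0$ with $\varepsilon D\subset\mathcal S_q$ and a piecewise constant load such that the time-$T$ map $\Phi$ of (1) satisfies*
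$$\|\varepsilon^{-1}\Phi(\varepsilon z)-\Psi(z)\|\le\delta\qquad\text{for all }z\in D.$$

*Proof.* Put $q=\varepsilon z$. Uniformly for bounded $z$, the last projection in (1) takes the following values, up to $o(\varepsilon)$.

| $v_i^{env}$ | projection |
|---|---|
| sufficiently low, or sufficiently high | $\alpha\bar q$, or $\alpha\underline q$ |
| $v^{nom}$ | $\varepsilon(dz_i-w_i)$ |
| $v^\pm$, for $i=1$ | $\phi(v^\pm)+\varepsilon(dz_1-Gw_1)$ |
| $v^\circ$, for $i\ne1$ | $\alpha\bar q+\varepsilon\min\{0,dz_i-g_0w_i\}$ |

The two constants in the first row have opposite signs, as do the two in the third row. Each pair therefore cancels in a convex combination, and mixing the first three rows gives (9) with $b_i=0$. Giving an extra weight $O(\varepsilon)$ to one entry of the first row produces any $b_i$. Mixing the last row, with weight $\theta_0$, and the entry $\alpha\underline q$ gives (10).

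Component $i$ of (1) depends on the load only through $v_i^{env}$, so product weights realize all components at once. Thus every available field is a locally uniform limit, as $\varepsilon\to0$, of rescaled convex combinations of constant-load fields. These have a common Lipschitz constant, so their flows converge by Gronwall's inequality.

For fixed $\varepsilon$, the flow of a convex combination of Lipschitz fields is a locally uniform limit of flows that switch rapidly among those fields, by the Lie–Trotter formula. Concatenating these loads proves the lemma. ∎

### D. Proof of Theorem 2

Let $\mathcal M$ be the closure of the set of finite products of matrices $e^{tA}$, where $t\ge0$ and $z\mapsto Az$ has the form (9) with $b=0$. This semigroup contains $sI$ for $0<s\le1$.

**Part 1.** Apply Lemma 1 with $\nu=\alpha-\lambda$. The corresponding transition matrix $M$ of (2) has the eigenvalue $e^{-\alpha T}\Lambda>e^{-\lambda T}$. Approximating the coefficients by step functions shows that $M^k$ is a limit of such products with total duration $kT$. If (1) had rate $\lambda$, Lemma 2 would give $\|M^k\|\le Ke^{-\lambda kT}$ for all $k$, a contradiction.

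**Parts 2 and 3.** Now $\lambda^*<0$, so the choice $\lambda=0$ gives a feeder and a matrix $M\in\mathcal M$ with spectral radius greater than $1$. Attach four leaves $a,b,a',b'$ to bus $1$ by lines of a small weight $x$. Giving them $\theta=0$ and zero charge preserves the growing solution. Put
$$\xi=(e_a-e_b)/\sqrt2,\qquad\xi'=(e_{a'}-e_{b'})/\sqrt2,$$
so that $X\xi=x\xi$ and $X\xi'=x\xi'$. Take $x$ small enough that $d\ne g_0x$.

*Projecting.* Take $g_1=1$ and $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_i\in\{\frac12,1\}$, chosen so that $d\theta_i$ has its larger value exactly at $a$ and $b$. Then $A+\alpha I=\Theta(dI-X)$ is conjugate, through $\Theta^{1/2}$, to the symmetric matrix $d\Theta-\Theta^{1/2}X\Theta^{1/2}$.

At $x=0$, the top eigenspace of this symmetric matrix consists of the vectors in $\ker X$ supported on $\{a,b\}$. It is therefore spanned by $\xi$. For small $x>0$ the vector $\xi$ is still an eigenvector, and by continuity it still spans the top eigenspace. Hence positive multiples of $e^{tA}$ tend to $\xi\xi^\top$ as $t\to\infty$. The same argument applies to $\xi'$.

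These properties, and the bound on the spectral radius of $M$, persist when all weights are multiplied by a factor close to $1$. We may thus assume that $dI-X$ is invertible.

*Stretching.* Let $\mathcal J$ be the set of matrices $Z$ with $RZ\in\mathcal M$ for all $R>0$. It is closed and stable under positive scaling. It is also stable under multiplication on either side by elements of $\mathcal M$, and hence by $\xi\xi^\top$ and $\xi'\xi'^\top$. Since $\|M^k\|\to\infty$, it contains a nonzero limit point $M_\infty$ of $M^k/\|M^k\|$.

The linear span of $\mathcal M$ is an algebra that contains each $e_ie_i^\top(dI-X)$. For $i\ne j$, the product of two of these is $-X_{ij}e_ie_j^\top(dI-X)$, and $X_{ij}>0$. So the span contains all matrices.

Consequently, for each $\zeta\in\{\xi,\xi'\}$ there are $M_1,M_2\in\mathcal M$ with $\xi^\top M_1M_\infty M_2\zeta\ne0$. Multiplying $M_1M_\infty M_2$ by $\xi\xi^\top$ on the left and $\zeta\zeta^\top$ on the right gives
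$$r\,\xi\xi^\top\in\mathcal J,\qquad r'\xi\xi'^\top\in\mathcal J\qquad\text{for some }r,r'\ne0.$$

*Folding.* Let $H$ be the time-one map of the field that has the form (10) at $a$ and $b$ and equals $-\alpha z_i$ elsewhere. Along its trajectory from $\xi$, the quantity $e^{\alpha t}(z_a+z_b)$ is nonincreasing. It decreases strictly at first, because the two values of $dz_i-g_0w_i$ are initially $\pm(d-g_0x)/\sqrt2$.

The map $H$ is positively homogeneous and commutes with the exchange of $a$ and $b$. Hence, for every real $s$, the vector $H(s\xi)$ is supported on $\{a,b\}$ and has coordinate sum $-\mu|s|$, with $\mu>0$ fixed.

Next let $E=e^A$ with $\theta_{a'}=1$ and all other $\theta_i=0$. For $z$ supported on $\{a,b\}$, solving the scalar equation at $a'$ gives
$$\xi'^\top Ez=-\frac{e^{-\alpha}X_{11}}{\sqrt2}\,(z_a+z_b)\int_0^1e^{(d-X_{a'a'})t}\,dt.$$
Applying $r\xi\xi^\top$, $H$, $E$ and $r'\xi\xi'^\top$ in this order therefore gives a nonzero multiple of the map $z\mapsto|\xi^\top z|\,\xi$. Replacing $\xi$ by $-\xi$ if necessary makes the multiple positive. Its size is arbitrary, by the definition of $\mathcal J$.

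A final flow of the form (9) with all $\theta_i=0$ adds any translation. Thus, for all $R>0$ and $h\in\mathbb R$,
$$\Psi_{R,h}(z)=\big(R\,|\xi^\top z|-h\big)\xi$$
is a locally uniform limit of compositions of available flows.

*The horseshoe.* We finish with a standard covering argument (cf. [13]). By Lemma 2, some load, extended periodically, has a period map satisfying
$$\varepsilon^{-1}\Phi(\varepsilon z)=\Psi_{4,2}(z)+\Delta(z),\qquad\|\Delta(z)\|\le\tfrac12\quad\text{for }\|z\|\le2.$$
Write $z=t\xi+z^\perp$ with $z^\perp\perp\xi$, and let $C_\pm=\{\frac18\le\pm t\le1,\ \|z^\perp\|\le\frac12\}$.

Given a sign sequence of period $j$, define a continuous map on $\prod_{k\in\mathbb Z/j\mathbb Z}C_{s_k}$ by
$$t_k\mapsto\tfrac14s_k\big(t_{k+1}+2-\xi^\top\Delta(z_k)\big),\qquad z_k^\perp\mapsto\Delta(z_{k-1})^\perp.$$
The expression in parentheses lies in $[\frac12,\frac72]$, so this compact convex set is mapped into itself. Brouwer's theorem gives a fixed point, which is a periodic orbit with the prescribed signs. An arbitrary sequence is realized by a limit point of the initial states obtained for its periodically extended prefixes. Taking $D_\pm=\varepsilon C_\pm$ proves part 2.

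For part 3, approximate $\Psi_{6/5,\,1}$ to within $0.02$. The map $t\mapsto1.2|t|-1$ sends $[-0.3,0.3]$ onto $[-1,-0.64]$, and it sends $[-1.04,-0.6]$ onto $[-0.28,0.248]$. So the rescaled period map sends the two cylinders $\|z^\perp\|\le\frac12$ over $[-0.3,0.3]$ and $[-1.04,-0.6]$ into each other. ∎

## V. CONSEQUENCES FOR DESIGN

### A. Effect of the barrier gain

The threshold depends only on the ratio of $\alpha$ to $c$.

| $\alpha/c$ or $c/\alpha$ | $1$ | $4$ | $9$ | $25$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $L^*$ | $\infty$ | $8$ | $3$ | $5/4$ | $40/81$ | $\to0$ |

The best guaranteed rate is obtained at $\alpha=c$, where (1) becomes a first-order lag toward a monotone Volt/VAR curve, as in [14]. In contrast, consider any $C^1$ policy that takes nonzero values on both sides of its deadband. It exposes some fixed positive slope for all large $\alpha$. By Theorem 2, for each sufficiently large $\alpha$ it produces chaos on some feeder.

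The gain condition of [1] does not prevent this. That condition is $2\sigma_{\max}(K(v))\le\sigma_{\min}(cX^{-1}+I)$, where $K(v)$ is a diagonal matrix of secant slopes of the policies. It holds on every feeder when $L\le\frac12$. Yet an exposed slope of $\frac12$ exceeds $L^*$ as soon as $\alpha/c>49+20\sqrt6\approx98$. There is no conflict with [1], whose theorem concerns constant loads.

The condition $L_i<L^*(\alpha,c_i)$ can be enforced at each bus during training, with no knowledge of $X$.

### B. Effect of inverter placement

Small test cases cannot reveal the instability. Suppose that inverters occupy only some buses, so that (1) uses the corresponding principal submatrix of $X$.

**Proposition 2.** *If some bus $o\ne0$ lies on the path between every two inverters, then (1) has rate $\lambda_0=\min\{\alpha,\min_ic_i\}$ for all policies.*

*Proof.* Put $u_i=X_{io}/\sqrt{X_{oo}}>0$. The path condition gives $X_{ij}=u_iu_j$ for distinct inverters. Positive definiteness gives $\delta_i=X_{ii}-u_i^2\ge0$. Let $\zeta_i=e^{\lambda_0t}u_iz_i$ and $\zeta_0=-\sum_i\zeta_i$, with the sum over inverters. By (2),
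$$\dot\zeta_i=-(\alpha-\theta_id_i-\lambda_0+\theta_ig_i\delta_i)\zeta_i+\theta_ig_iu_i^2\zeta_0,\qquad\dot\zeta_0=-\sum_i\dot\zeta_i.$$
The matrix of this system has nonnegative off-diagonal entries and zero column sums. Its transition matrices are therefore column stochastic, and $\|\zeta\|_1$ is nonincreasing. ∎

Any three inverters have such a bus. Within our model, the three-inverter placement of the 13-bus experiment in [1] therefore entrains for all policy slopes.

## VI. CONCLUSIONS

We determined the worst-case rate at which the TASRL controller forgets its initial state on linearized radial feeders, for voltage-dependent policies whose largest slope is exposed. Below the slope $L^*$, every feeder entrains. Above it, some feeder has a horseshoe under a periodic load. At $L=L^*$ the loop is nonexpansive, and no positive rate holds on all feeders.

The negative results are worst-case statements. The feeders are large and have widely spread reactances. The loads switch rapidly and are not required to keep the instantaneous optimum inside the voltage band. The chaotic set may be small, and it is not claimed to be attracting. Future work could address (i) the threshold for a fixed number of inverters or for loads of limited speed, (ii) policies that also depend on $q_i$, and (iii) nonlinear power flow.
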